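# On How Much Task Relationships Can Help in Multi-Task Learning: Joint Model and Feature Learning Matches the Bayes Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-task learning has produced many models of how tasks are related. The two simplest are a shared parameter and shared features, which Li, Tian, Liu and Tao combined in one convex program. We prove that, among convex models, these two are essentially all that a learner needs. Consider $T$ linear regression tasks with Gaussian inputs in dimension $d$. Their parameter matrix follows any log-concave law that is symmetric in the tasks, so the tasks may be dependent and non-Gaussian. An oracle knows this law and computes the exact posterior mean from $m$ examples per task. We show that the joint program, followed by a least-squares refit, comes within a factor $1+\varepsilon$ of the oracle's risk from $C_\varepsilon m$ examples per task, up to the unavoidable cost of estimating one common vector. The procedure knows neither the law nor the noise level. The result holds for every $m\ge1$ and every signal-to-noise ratio once $T\ge\max(C_\varepsilon,d^{1+\varepsilon})$, and a number of tasks linear in $d$ is necessary.

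## I. Introduction

A task with few examples and many features cannot be learned alone. Multi-task learning (MTL) supplies the missing information through an assumption about how the tasks are related, and much of the field consists of proposals for this assumption.

Two early proposals were that the tasks lie near a common parameter [2] and that they use common features [3]. Li, Tian, Liu and Tao [1] argued that each misses what the other captures. They learned both in one convex program, called MTMF. In their experiments it outperformed several more elaborate models. Their generalization bound does not explain this, because it makes no comparison with what another model could achieve. They ended by asking for a method that learns the relatedness instead of assuming it.

We ask how much is left to gain once parameters and features are both shared. The strongest competitor is an oracle that is given the true joint law of the tasks and has unlimited computation. We allow this law to be $e^{-\Omega(W)}$ for any convex regularizer $\Omega$ that treats the tasks symmetrically.

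Our answer is that **complete knowledge of a convex task relationship is worth at most a constant factor in the number of examples per task**. A single procedure based on MTMF achieves this for all such relationships. The constant does not depend on the dimension, the number of tasks, the noise level or the law. No rank, eigengap or norm bound is assumed.

The proof has two parts. First, even a nonlinear oracle can predict only a limited number of directions of a log-concave vector, so its risk is bounded below by the spectrum of one covariance matrix. Second, MTMF finds a center and features that attain this spectral bound.

Section II reviews earlier work, and Section III gives the model and the procedure. Section IV states the theorems. Section V discusses examples and the necessity of the assumptions, and Section VI concludes. Proofs are in the appendices.

## II. Related work

Evgeniou and Pontil [2] penalized the distance from each task to a common parameter. Argyriou et al. [3] showed that learning shared features amounts to trace norm regularization. Later convex models added entrywise sparsity [4], outlier tasks [5] and relaxed clustering [6]. Rai and Daumé [7] placed a nonparametric prior on a shared subspace.

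Most guarantees assume a particular structure. Baxter [8] bounded the cost of choosing from a given family of hypothesis spaces. Tripuraneni et al. [9], Niu et al. [10] and Cai et al. [11] obtained rates for estimating a subspace that contains all the tasks. Boursier et al. [12] analyzed the trace norm with $n<d$ examples per task. For bounded parameters of rank $r$, their per-task error contains a term of order $rd/n^2$, even without noise.

The closest works treat tasks as random. Konobeev et al. [13] proved that ridge regression with a learned center and the true covariance is optimal up to a constant for independent Gaussian tasks. Jin et al. [14] identified the asymptotically best generalized ridge estimator and estimated its covariance. The competitor in these works is Gaussian or linear. Ours is an arbitrary estimator under a non-Gaussian, dependent law.

For a single log-concave vector, Aras et al. [15] proved Bayesian Cramér–Rao bounds, and Bobkov and Madiman [16] related entropy to the slicing problem. Guan's bound [17] implies that a weak Gaussian observation explains little of the variance. We use the slicing theorem of Klartag and Lehec [18] and the recently proved Kannan–Lovász–Simonovits (KLS) inequality [19], [20]. Our lower bound must also handle arbitrarily precise observations, which is the purpose of Lemma 1.

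## III. Joint model and feature learning

### A. Model and benchmark

Let $W=[w_1,\dots,w_T]\in\mathbb R^{d\times T}$. Task $t$ produces examples
$$y_{ti}=\langle w_t,x_{ti}\rangle+\sigma\xi_{ti},\qquad x_{ti}\sim N(0,I_d),\quad \xi_{ti}\sim N(0,1),$$
where $\sigma>0$, and all inputs and noises are independent of each other and of $W$. A known input covariance reduces to this case by whitening. The average excess prediction error of an estimate $W'$ is
$$L(W')=\|W'-W\|_F^2/T.$$

**Definition 1.** A *convex task relationship* is a log-concave law $\pi$ for $W$ that is invariant under permutations of the columns. It may be supported on a proper affine subspace.

The benchmark is the Bayes risk
$$\mathcal R_\pi(m)=\mathbb E\,L\big(\mathbb E[W\mid m\text{ examples from each task}]\big).$$
No estimator using $m$ examples per task has smaller expected loss.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the trace norm. For a matrix $F$, $F_t$ is column $t$ and $F_S$ is the submatrix of columns in $S$. The centering matrix is $H=I_T-\mathbf 1\mathbf 1^\top/T$.

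### B. The convex objective

With squared loss, the program of [1] is
$$\min_{w_0,A,D}\ \sum_{t,i}\big(y_{ti}-\langle w_0+A_t,x_{ti}\rangle\big)^2+\frac\gamma T\sum_t\langle A_t,D^+A_t\rangle+\beta\|w_0\|^2,$$
subject to $D\succeq0$, $\operatorname{tr}D\le1$ and $\operatorname{range}A\subseteq\operatorname{range}D$. We set $\beta=0$, since the mean of $\pi$ is arbitrary. Minimizing over $D$ turns the middle term into $\frac\gamma T\|A\|_*^2$, with $D\propto(AA^\top)^{1/2}$ [3]. For given predictors $W'=w_0\mathbf 1^\top+A$, the column mean is an optimal center, because $\|W'H\|_*=\|AH\|_*\le\|A\|_*$.

For a block of $n$ examples per task, let $X_t\in\mathbb R^{n\times d}$ hold the inputs of task $t$, and put $\mathcal XF=(X_tF_t)_{t\le T}$. Let $\langle r,r'\rangle_n=\langle r,r'\rangle/n$, with norm $\|\cdot\|_n$. We use the form
$$\widehat W_\lambda\in\arg\min_{W'}\ \tfrac12\|y-\mathcal XW'\|_n^2+\lambda\|W'H\|_*.\tag{1}$$
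If $\widehat W_\lambda H\ne0$, it solves the program of [1] with $\gamma=nT\lambda/\|\widehat W_\lambda H\|_*$.

### C. The algorithm

The algorithm has one parameter $\rho\in(0,1)$, which depends only on the desired accuracy. It splits $3n$ examples per task into three equal blocks.

1. On the first block, compute $\hat\lambda=\inf\{\lambda>0:\|y-\mathcal X\widehat W_\lambda\|_n\le\sqrt{\rho n}\,\lambda\}$.
2. On the second block, solve (1) with $\lambda=\hat\lambda$. Let $\hat w_0$ be the column mean of the solution $\widehat W$. Let $\mathcal U$ be spanned by the left singular vectors of $\widehat WH$ with singular value above $\sqrt\rho\,\hat\lambda$.
3. On the third block, fit each task by least squares over $\hat w_0+\mathcal U$. Output the resulting matrix $\widetilde W$.

Thus $\hat w_0$ is the shared parameter, and $\mathcal U$ consists of the leading shared features.

Step 1 follows the scaled Lasso [21]. It can be done by bisection, because $\|y-\mathcal X\widehat W_\lambda\|_n/\lambda$ is nonincreasing in $\lambda$. Indeed, by the optimality conditions, $(y-\mathcal X\widehat W_\lambda)/\lambda$ maximizes $\langle y,r\rangle_n-\frac\lambda2\|r\|_n^2$ over the fixed set $\{r:\langle r,\mathcal XF\rangle_n\le\|FH\|_*\text{ for all }F\}$. The norm of this maximizer cannot increase with $\lambda$.

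## IV. Theoretical analysis

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\rho$ and $C$, depending only on $\varepsilon$, with the following property. Let $d,m\ge1$, $\sigma>0$ and*
$$n\ge Cm,\qquad T\ge\max(C,d^{1+\varepsilon}).$$
*For every convex task relationship $\pi$, with probability at least $1-\varepsilon$ over $W\sim\pi$ and the data,*
$$L(\widetilde W)\le(1+\varepsilon)\,\mathcal R_\pi(m)+C\,\frac{\sigma^2d}{nT}.$$

**Remark 1.** The last term is the cost of estimating one vector from the pooled examples. It is the squared-loss counterpart of the pooled rate that [1] associates with the shared hyperplane. The factor $1+\varepsilon$ matters when examples are scarce. In that regime even the oracle may explain only part of the variance, so a large constant factor would say little.

The theorem follows from two results. For the first, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of
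$$\Sigma=\tfrac12\mathbb E(w_1-w_2)(w_1-w_2)^\top,$$
with $\mu_i=0$ for $i>d$. Put $\operatorname{tail}(j)=\sum_{i>j}\mu_i$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for $T\ge Cd$, every convex task relationship and every $m\ge1$, some integer $0\le j\le Cm$ satisfies*
$$\operatorname{tail}(j)\le(1+\varepsilon)\mathcal R_\pi(m)\qquad\text{and}\qquad \frac{\sigma^2j}{m}\le C\,\mathcal R_\pi(m).$$

**Remark 2.** The oracle's risk therefore covers both the variance outside $j$ shared features and, up to a constant, the cost of fitting $j$ coefficients per task. The proof uses only that the inputs are independent of $W$ and the noise, with $\mathbb E\sum_ix_{ti}x_{ti}^\top\preceq mI$. It also applies to an oracle that designs its inputs in advance under this constraint.

The second result concerns a fixed matrix $W$. Write the singular value decomposition $WH=\sum_is_iu_iv_i^\top$, with $s_1\ge s_2\ge\cdots$, and set
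$$B^\lambda=\sum_i\min(s_i,\lambda)\,u_iv_i^\top.$$

**Definition 2.** The matrix $W$ is *$(\kappa,q)$-regular* if the following hold.

- (R1) $\|v\|\le\kappa\|v_S\|$ whenever $|S|\ge T/2$ and $v$ lies in the span of $\mathbf 1$ and the rows of $W$.
- (R2) $\|B^\lambda_t\|^2\le T^{1/q-1}\|B^\lambda\|_F^2$ for all $t$ and all $\lambda>0$.

**Theorem 3.** *Given $\varepsilon\in(0,1)$, $\kappa\ge1$ and an integer $q\ge3$, there are $\rho$ and $C$ with the following property. Let $W$ be $(\kappa,q)$-regular, $d\le T^{1-2/q}$ and $n\ge C$. With probability at least $1-\varepsilon$, every integer $0\le j\le n/C$ satisfies*
$$L(\widetilde W)\le\frac{1+\varepsilon}{T}\sum_{i>j}s_i^2+\frac{C\sigma^2}{n}\Big(j+\frac dT\Big).$$

**Remark 3.** The bound does not involve the center or the $j$ leading singular values. This is why Theorem 1 holds at every signal-to-noise ratio.

Theorems 2, 3 and 1 are proved in Appendices B, C and D, respectively.

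## V. Examples and limits

### A. Relationships covered

*Independent tasks.* The tasks may be drawn independently from any log-concave law, including the uniform law on an arbitrary convex body.

*Convex regularizers.* The law may have density proportional to $e^{-\Omega(W)}$ for any convex, task-symmetric $\Omega$ with finite integral. This includes the trace norm, mixed norms, and the composite penalties of [4], [5]. Theorem 1 compares MTMF with each such model on data generated by that model. It does not cover exactly sparse tasks with different supports, since their law is not log-concave.

*Hierarchical models.* A shared hyperparameter, such as a support, a rank or a subspace, may have any distribution. It is enough that the law of $W$ given the hyperparameter is a convex task relationship. Theorem 1 then applies conditionally, against an oracle that is told the hyperparameter.

### B. Necessity of the assumptions

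*The additive term.* If all tasks equal a fixed $w_0$, then $\mathcal R_\pi(m)=0$. A learner that does not know $w_0$ faces ordinary regression with $3nT$ examples, whose minimax error is of order $\sigma^2d/(nT)$.

*The number of tasks.* Draw $u\sim N(0,I_d)$ and $a\sim N(0,I_T)$, and let $W=ua^\top$. Given $u$, this is a convex task relationship, and least squares along $u$ gives $\mathcal R_\pi(3)\le\sigma^2$. Even a learner that is told $a$ and the noise sees only $3nT$ linear functionals of $u$. If $3nT\le d/2$, at least $d/2$ independent Gaussian coordinates remain unseen. Its loss is then at least of order $d$ with probability at least $3/4$, however small $\sigma$ is. Thus no learner satisfies Theorem 1 with $T=o(d)$ and $\varepsilon<3/4$.

*Log-concavity and symmetry.* If each task is uniform on the coordinate vectors, one example identifies it as $\sigma\to0$. Yet $\operatorname{tail}(j)=1-(j+1)/d$ for $j<d$, so Theorem 2 fails without log-concavity. Without symmetry, the law could be a point mass at an arbitrary matrix, which no learner could match from few examples.

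## VI. Conclusions and future work

For every convex task relationship, a shared parameter and shared features recover the accuracy of the Bayes oracle at a constant cost in examples. The joint program of [1] learns them from an almost linear number of tasks.

Our upper bound uses Gaussian inputs, squared loss and a refit on fresh examples. It holds in probability, and its constants are not optimized. Natural next steps are to remove the refit and to determine the smallest possible factor in sample size.

## Appendix A: Tools

A random vector is *isotropic* if it has mean zero and identity covariance. Log-concavity is preserved by affine maps and independent products. We use two deep results.

**Fact 1 (KLS inequality [19], [20]).** *There is a universal $C_P\ge1$ such that every log-concave $X$ with covariance at most $I$ satisfies $\operatorname{Var}f(X)\le C_P\mathbb E\|\nabla f(X)\|^2$ for all smooth square-integrable $f$.*

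**Fact 2 (slicing theorem [18]).** *There is a universal $C_S\ge1$ such that every isotropic log-concave density on $\mathbb R^D$ is bounded by $C_S^D$. In particular, its entropy is at least $-D\ln C_S$.*

Let $h$ denote differential entropy, $I$ mutual information, and $g$ an independent standard Gaussian vector. The identity of Guo, Shamai and Verdú [22] states that
$$I(v;\sqrt\delta v+g)=\frac12\int_0^\delta\mathbb E\big\|v-\mathbb E[v\mid\sqrt s\,v+g]\big\|^2ds.\tag{2}$$
Gaussians maximize entropy for a given covariance. Hence, for $v\in\mathbb R^D$ and any function $\phi$,
$$I(v;v+g\mid y)\le\tfrac12\mathbb E\|v-\phi(y)\|^2,\qquad \mathbb E\|v-\phi(y)\|^2\ge\frac{D}{2\pi e}e^{2h(v\mid y)/D}.\tag{3}$$

For a standard Gaussian $n\times k$ matrix $Q$ with $n>k+1$ and a fixed vector $f$,
$$f^\top(Q^\top Q)^{-1}f\sim\frac{\|f\|^2}{\chi^2_{n-k+1}},\qquad \mathbb E(Q^\top Q)^{-1}=\frac{I}{n-k-1}.\tag{4}$$
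For independent centered Gaussian vectors $g_t\in\mathbb R^d$ with covariances at most $I$, Chevet's inequality gives
$$\mathbb E\|[c_1g_1,\dots,c_Tg_T]\|\le\|c\|+\sqrt d\,\|c\|_\infty.\tag{5}$$

## Appendix B: Proof of Theorem 2

The first lemma limits what exact linear measurements reveal about a noisy copy of a vector. It is an entropic relative of the Rogers–Shephard section–projection inequality, and it uses the convexity argument of Cover and Zhang [23].

**Lemma 1.** *Let $(u,v)\in\mathbb R^p\times\mathbb R^J$ be log-concave with $\mathbb E\|v\|^2\le J$, and let $Y=v+g$. Then $I(u;Y)\le p+\sqrt{pJ}$.*

*Proof.* By passing to the affine hull of its support, we may assume that $u$ has a density $f$ and $p\ge1$. The pair $(u,Y)$ has a density $e^{-V}$ with $V$ convex. For almost every $u$, and by continuity for every $y$,
$$e^{-V(u,y)}=f(u)\,(2\pi)^{-J/2}\,\mathbb E\big[e^{-\|y-v\|^2/2}\mid u\big].$$
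Let $u'$ be an independent copy of $u$. Jensen's inequality gives
$$\mathbb EV(u',0)\le h(u)+\tfrac J2\ln2\pi+\tfrac12\mathbb E\|v\|^2\le h(u)+h(g)\le h(u,Y).$$

For $\alpha\in(0,1)$, put $M=(1-\alpha)(u,Y)+\alpha(u',0)$. Nonnegativity of relative entropy and convexity of $V$ give $h(M)\le\mathbb EV(M)\le h(u,Y)$. On the other hand,
$$h(M)=h((1-\alpha)Y)+h\big((1-\alpha)u+\alpha u'\mid Y\big)\ge h(Y)+J\ln(1-\alpha)+h(u)+p\ln\alpha.$$
Taking $\alpha=p/(p+J)$ yields
$$I(u;Y)\le J\ln(1+p/J)+p\ln(1+J/p)\le p+\sqrt{pJ}.\qquad\blacksquare$$

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $K\ge1$ with the following property. Let $W$ be log-concave, $z$ an isotropic affine image of $W$, and $u\in\mathbb R^p$ another affine image. For any observation $y$, the matrix $\Psi=\operatorname{Cov}(\mathbb E[z\mid y])$ has at most $K(p+I(W;y\mid u))$ eigenvalues above $\varepsilon$.*

*Proof.* Let $J$ be the number of these eigenvalues, and let $v\in\mathbb R^J$ be the coordinates of $z$ along their eigenvectors. Then $v$ is isotropic and log-concave, and
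$$\mathbb E\|v-\mathbb E[v\mid y]\|^2\le(1-\varepsilon)J.$$

We first use a known consequence of the Poincaré inequality (see [24]). Fix $s>0$ and a coordinate $v_i$. Let $\phi$ be its conditional mean as a function of $\sqrt s\,v+g$, and put $F(v)=\mathbb E_g\phi(\sqrt s\,v+g)$. Then $\nabla F=\sqrt s\,\mathbb E_g[g\phi]$, so Bessel's inequality gives $\mathbb E\|\nabla F\|^2\le s\,\mathbb E\phi^2$. By Fact 1,
$$\mathbb E\phi^2=\mathbb E[v_iF(v)]\le\sqrt{\operatorname{Var}F}\le\sqrt{C_Ps\,\mathbb E\phi^2}.$$
Thus $\mathbb E\phi^2\le C_Ps$. With $\delta=\varepsilon/C_P$ and $Y=\sqrt\delta v+g$, identity (2) gives
$$I(v;Y)\ge\tfrac{J\delta}2(1-\varepsilon/2).$$

By the chain rule, data processing, Lemma 1 and (3),
$$\begin{aligned}I(v;Y)&\le I(y;Y)+I(v;Y\mid y)\\&\le I(u;Y)+I(W;y\mid u)+I(v;Y\mid y)\\&\le p+\sqrt{pJ}+I(W;y\mid u)+\tfrac{J\delta}2(1-\varepsilon).\end{aligned}$$
Hence $J\delta\varepsilon/4\le p+\sqrt{pJ}+I(W;y\mid u)$. The bound $\sqrt{pJ}\le J\delta\varepsilon/8+2p/(\delta\varepsilon)$ finishes the proof. $\blacksquare$

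*Proof of Theorem 2.* We assume $\varepsilon\le1/6$ and prove the claim with $1+6\varepsilon$, which suffices. Write $\mathcal R=\mathcal R_\pi(m)$ and $\sigma_m^2=\sigma^2/m$, and take $K$ from Lemma 2.

**Coordinates.** By symmetry the tasks have equal means, and $\operatorname{Cov}(w_t,w_{t'})=\Sigma_0+\Sigma\,1_{\{t=t'\}}$ for some matrix $\Sigma_0$. Let $\varphi_i$ be orthonormal eigenvectors of $\Sigma$ with $\mu_i>0$, and let $b_1,\dots,b_{T-1}$ be an orthonormal basis of $\mathbf 1^\perp$. Then
$$z_{i\ell}=\varphi_i^\top Wb_\ell/\sqrt{\mu_i}\tag{6}$$
is an isotropic log-concave vector. It is uncorrelated with the column mean $\bar w$. Define
$$N=\sum_i\min(1,\mu_i/\sigma_m^2),\qquad N'=\min(N,m),\qquad j=\lfloor KN'/\varepsilon\rfloor.$$
In particular, $j\le Km/\varepsilon$.

**The first inequality.** Fix the oracle's inputs $X$. Let $J_X$ count the eigenvalues of $\Psi=\operatorname{Cov}(\mathbb E[z\mid y,X]\mid X)$ above $\varepsilon$. We apply Lemma 2 in two ways.

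Taking $u=\mathcal XW$ gives $J_X\le KmT$. Alternatively, let $u$ consist of $\bar w$ and all $z_{i\ell}$ with $\mu_i\ge\sigma_m^2$. By (3), the average over $X$ of $I(W;y\mid u)$ is at most
$$\frac{T-1}{2}\sum_{\mu_i<\sigma_m^2}\frac{\mu_i}{\sigma_m^2}.$$
The two choices together give $\mathbb EJ_X\le K(d+TN')$.

Put $\omega_i=\min(\mu_i,\mu_{j+1})$ and $\bar\omega=\sum_i\omega_i$. Then $\bar\omega\ge\operatorname{tail}(j)$ and $\bar\omega\ge(j+1)\mu_{j+1}$. Since $\Psi\preceq I$, it is at most $\varepsilon I$ plus a projection of rank $J_X$. Therefore
$$T\mathcal R\ge\sum_{i,\ell}\omega_i(1-\mathbb E\Psi_{i\ell,i\ell})\ge(T-1)(1-\varepsilon)\bar\omega-\mu_{j+1}K(d+TN').$$
For $T\ge(K+1)d/\varepsilon$, the choice of $j$ gives $\mathcal R\ge(1-3\varepsilon)\bar\omega$. Hence $\operatorname{tail}(j)\le(1+6\varepsilon)\mathcal R$.

**The second inequality.** We may assume $j\ge1$. If $\operatorname{tail}(j)\ge\sigma_m^2N/2$, the first inequality gives $j\sigma_m^2\le4K\mathcal R/\varepsilon$.

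Otherwise, let $c=\varepsilon/(4K)$, and let $r$ count the indices with $\mu_i\ge c\sigma_m^2$. Then
$$N/2<\sum_{i\le j}\min(1,\mu_i/\sigma_m^2)\le r+cj\le r+N/4.$$
Thus $r>N/4\ge cj$, and in particular $r\ge1$.

Let $a=(\sqrt{\mu_i}z_{i\ell})_{i\le r,\ \ell<T}$, of dimension $D=r(T-1)\ge d$. Whiten $\bar w$ on its support. Apply Fact 2 to this vector joined with $(z_{i\ell})_{i\le r}$, and subtract the Gaussian upper bound on its own entropy. For a universal $C_0$, this gives
$$h(a\mid\bar w)\ge\frac{T-1}2\sum_{i\le r}\ln\mu_i-C_0D.$$

Let $\Lambda$ be the covariance operator of $WH$. Maximum entropy, concavity of $\ln\det$ and $\mathbb E\mathcal X^*\mathcal X\preceq mI$ give
$$\begin{aligned}I(a;y\mid\bar w,X)&\le\tfrac12\mathbb E\ln\det\big(I+\sigma^{-2}\Lambda^{1/2}\mathcal X^*\mathcal X\Lambda^{1/2}\big)\\&\le\frac{T-1}2\sum_i\ln\Big(1+\frac{\mu_i}{\sigma_m^2}\Big)\le\frac{T-1}2\Big(\sum_{i\le r}\ln\frac{2\mu_i}{c\sigma_m^2}+4r\Big).\end{aligned}$$
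Subtracting, we obtain
$$h(a\mid\bar w,X,y)\ge\tfrac D2\ln(c\sigma_m^2/2)-(C_0+2)D.$$
By (3), $T\mathcal R$ is at least a universal multiple of $cD\sigma_m^2$. Since $D\ge cj(T-1)$, the second inequality follows. $\blacksquare$

## Appendix C: Proof of Theorem 3

In this appendix $K$ denotes constants that depend only on $\varepsilon$ and $\kappa$, and may change between lines. We choose $\rho$ last, small in terms of these constants and $q$, and assume $n\ge1/\rho$.

For a fixed $\lambda$, write
$$B=B^\lambda,\qquad W^\circ=W-B,\qquad R^2=R_\lambda^2=T\sigma^2+\|B\|_F^2.$$
Let $k$ count the singular values $s_i>\lambda/2$, and put
$$k_+=k+d/T,\qquad\nu=R/\sqrt n,\qquad\eta=\nu\sqrt{k_+}.$$
Call $\lambda$ *admissible* if $\sqrt\rho/4\le\nu/\lambda\le4\sqrt\rho$. Since $k\lambda^2\le4\|B\|_F^2$, admissibility implies
$$k+1\le65\rho n,\qquad\eta^2\le65\rho R^2,\qquad\eta^2\le65\rho\|B\|_F^2+\sigma^2d/n.\tag{7}$$

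**Lemma 3.** *Fix an admissible $\lambda$. With probability at least $1-\varepsilon/4$, every solution $\widehat W$ of (1) satisfies the following, where $\Delta=\widehat W-W^\circ$.*

1. *$R/2\le\|y-\mathcal X\widehat W\|_n\le2R$.*
2. *Some set $S$ with $|S|\ge T/2$ has $\|\Delta_S\|_F\le K\eta$.*
3. *$\widehat WH$ is the sum of a matrix of rank at most $2k$ and a matrix of trace norm at most $K\nu k_+$.*

*Proof.* We adapt the methods of dual certificates [25] and decomposability [26]. Let $U=[u_1,\dots,u_k]$ and $P=I-UU^\top$. Let $P_V$ project onto the span of $\mathbf 1,v_1,\dots,v_k$. Define
$$\Gamma=P\Delta,\quad\Gamma_1=\Gamma P_V,\quad\Gamma_2=\Gamma-\Gamma_1,\quad a=\|\mathcal X\Delta\|_n,\quad b=\|\Gamma_2\|_*.$$

**Step 1: A certificate for each task.** Let $e=y-\mathcal XW^\circ$ and $\tau_t^2=\sigma^2+\|B_t\|^2$, so that $\sum_t\tau_t^2=R^2$. Write $e_t=Q_tf_t+\zeta_t$, where
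$$Q_t=X_tU,\qquad f_t=U^\top B_t,\qquad\zeta_t=X_tPB_t+\sigma\xi_t.$$
The vector $\zeta_t$ is independent of $Q_t$ and has law $N(0,\omega_t^2I)$, with $\omega_t^2=\sigma^2+\|PB_t\|^2$. Let $\Pi_t$ project onto the orthogonal complement of the range of $Q_t$, and set
$$\tilde e_t=nQ_t(Q_t^\top Q_t)^{-1}f_t+\frac n{n-k}\Pi_t\zeta_t,\qquad G_t=\frac1nX_t^\top\tilde e_t-B_t.$$
Then $U^\top G=0$. If $k=0$, then $\tilde e=e$. Otherwise (4) gives
$$\mathbb E\|e_t-\tilde e_t\|^2=\frac{n(k+1)}{n-k-1}\|f_t\|^2+\Big(k+\frac{k^2}{n-k}\Big)\omega_t^2\le4k\tau_t^2.$$

Given all $Q_t$ and $\zeta_t$, Gaussian conditioning shows that $G_t=\alpha_tPB_t+c_tg_t$. Here the $g_t$ are as in (5), and
$$\alpha_t=\frac{\langle\zeta_t,\tilde e_t\rangle}{n\omega_t^2}-1,\qquad c_t=\frac{\|\tilde e_t\|}n.$$
By (4),
$$\mathbb E\alpha_t^2=\frac{\|f_t\|^2}{(n-k-1)\omega_t^2}+\frac2{n-k}.$$
So the matrix with columns $\alpha_tPB_t$ has expected squared Frobenius norm at most $4\nu^2$.

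For small $\rho$ we have $k,q\le n/4$. The moments of chi-square and inverse chi-square variables then give $(\mathbb Ec_t^{2q})^{1/q}\le K\tau_t^2/n$. By (R2), $\tau_t^2\le T^{1/q-1}R^2$. Hence
$$\mathbb E\|c\|^2\le K\nu^2,\qquad d\,\mathbb E\|c\|_\infty^2\le d\Big(\sum_t\mathbb Ec_t^{2q}\Big)^{1/q}\le KdT^{2/q-1}\nu^2\le K\nu^2.$$
Inequality (5) gives $\mathbb E\|G\|\le K\nu$.

If $k=0$, the columns of $G$ are independent and centered, with $\mathbb E\|G_t\|^2\le3d\tau_t^2/n$. In that case $\mathbb E\|GP_V\|^2\le3\nu^2d/T$. If $k\ge1$, we use $\|GP_V\|\le\|G\|$ and $k_+\ge(k+1)/2$. By Markov's inequality, with probability at least $1-\varepsilon/16$,
$$\|e-\tilde e\|_n\le K\eta,\qquad\|G\|\le K\nu,\qquad\|GP_V\|\le K\eta/\sqrt{k+1}.\tag{8}$$

**Step 2: Average column norms.** Put $\|F\|_{\rm av}=T^{-1/2}\sum_t\|F_t\|$. Symmetrization, contraction and (5) give, as in [27],
$$\mathbb E\sup_{\|F\|_*\le1}\Big|\frac{\|\mathcal XF\|_1}{n\sqrt T}-\sqrt{\frac2\pi}\,\|F\|_{\rm av}\Big|\le\frac{4(\sqrt d+\sqrt T)}{\sqrt{nT}}\le\frac8{\sqrt n}.$$
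Given the $Q_t$, the matrices $\Pi_tX_tP$ are, in suitable bases, standard Gaussian with $n-k$ rows. The same estimate applies to them, and $\Pi_tX_t\Delta_t=\Pi_tX_tP\Delta_t$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1-\varepsilon/16$,
$$\|\Gamma\|_{\rm av}\le K\Big(a+\frac{\|\Gamma\|_*}{\sqrt n}\Big),\qquad\frac{\|\mathcal X\Gamma\|_1}{n\sqrt T}\le\|\Gamma\|_{\rm av}+\frac{K\|\Gamma\|_*}{\sqrt n}.\tag{9}$$

Let $S'$ index the columns of $\Gamma$ with norm at most $2\|\Gamma\|_{\rm av}/\sqrt T$. Then $|S'|\ge T/2$ and $\|\Gamma_{S'}\|_F\le2\|\Gamma\|_{\rm av}$. Condition (R1) applies to every linear combination of the rows of $\Gamma_1$, so $\|\Gamma_1\|_*\le\kappa\|(\Gamma_1)_{S'}\|_*$.

The column space of $\Gamma_1$ has dimension at most $k+1$. Projecting $(\Gamma_1)_{S'}=\Gamma_{S'}-(\Gamma_2)_{S'}$ onto it gives
$$\|\Gamma\|_*\le b+\kappa\big(2\sqrt{k+1}\,\|\Gamma\|_{\rm av}+b\big).$$
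Substitute (9). By (7), for small $\rho$ the resulting multiple of $\|\Gamma\|_*$ can be absorbed on the left. Thus
$$\|\Gamma\|_*\le K\big(b+\sqrt{k+1}\,a\big).\tag{10}$$

**Step 3: Optimality.** Let $O$ be the partial isometry in the polar decomposition of $\Gamma_2$. The matrix $B/\lambda+O/2$ has operator norm at most one and annihilates $\mathbf 1$. Its inner product with $W^\circ H$ equals $\|W^\circ H\|_*$. Therefore
$$\lambda\big(\|\widehat WH\|_*-\|W^\circ H\|_*\big)\ge\langle B,\Delta\rangle+\lambda b/2.$$
Compare the objective (1) at $\widehat W$ and $W^\circ$. Using $U^\top G=0$, (8) and (10), we get
$$\begin{aligned}\frac{a^2}2+\frac{\lambda b}2&\le\langle e-\tilde e,\mathcal X\Delta\rangle_n+\langle G,\Gamma\rangle\\&\le K\eta a+\|G\|b+\|GP_V\|\|\Gamma\|_*\le K\eta a+K\nu b.\end{aligned}$$
For small $\rho$, admissibility gives $K\nu\le\lambda/4$. Hence
$$a\le K\eta,\qquad b\le K\eta^2/\lambda\le K\nu k_+.\tag{11}$$

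**Step 4: The conclusions.** The variable $\|e\|_n^2$ has mean $R^2$ and variance at most $2R^4/n$. So $\big|\|e\|_n-R\big|\le R/4$ with probability at least $1-\varepsilon/16$. By (7) and (11), $a\le R/4$ for small $\rho$. This proves claim 1.

With $\widehat A=\widehat WH$, we have $\widehat A=UU^\top\widehat A+P\widehat AP_V+\Gamma_2$. Each of the first two terms has rank at most $k$, because $\widehat A\mathbf 1=0$. This proves claim 3.

Call task $t$ *good* if $\|Q_tx\|_1/n\ge\|x\|/2$ for all $x\in\mathbb R^k$. The argument of Step 2, applied to the unit ball of $\mathbb R^k$, shows that a task fails this with probability at most $K\sqrt{k/n}$. For small $\rho$, at least $3T/4$ tasks are good with probability at least $1-\varepsilon/16$. Each good task satisfies
$$\|\Delta_t\|\le\|P\Delta_t\|+\tfrac2n\|X_t\Delta_t\|_1+\tfrac2n\|X_tP\Delta_t\|_1.$$
By (9)–(11), the sum of these bounds is at most $K\sqrt T\eta$. At most $T/4$ good tasks can therefore have $\|\Delta_t\|>4K\eta/\sqrt T$. The remaining good tasks form the set in claim 2. $\blacksquare$

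*Proof of Theorem 3.* The ratio $R_\lambda/\lambda$ decreases continuously from infinity to zero. The admissible values therefore form an interval $[\lambda_-,\lambda_+]$, with ratios $4\sqrt{\rho n}$ and $\sqrt{\rho n}/4$ at its ends. Apply claim 1 to the first block at both ends. By the monotonicity in Section III-C, $\hat\lambda$ is admissible with probability at least $1-\varepsilon/2$.

Condition on such a value, and apply Lemma 3 to the second block. The threshold $\theta=\sqrt\rho\,\hat\lambda$ lies in $[\nu/4,4\nu]$. By claim 3, the singular values of $\widehat A$ after the first $2k$ sum to at most $K\nu k_+$. Let $P'$ project onto $\mathcal U^\perp$. Then
$$r:=\dim\mathcal U\le Kk_+,\qquad\|P'\widehat A\|_F^2\le2k\theta^2+K\theta\nu k_+\le K\eta^2.$$

The matrix $F=P'(W^\circ-\hat w_0\mathbf 1^\top)$ equals $P'(\widehat A-\Delta)$, so claim 2 gives $\|F_S\|_F\le K\eta$. Its rows lie in the span of $\mathbf 1$ and the rows of $W$. Condition (R1) now extends the bound from half of the tasks to all of them: $\|F\|_F\le K\eta$. Consequently,
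$$Z_0:=\|P'(W-\hat w_0\mathbf 1^\top)\|_F\le\|B\|_F+K\eta.$$

The error of the refit outside $\mathcal U$ has norm $Z_0$. By (4) and (7), its squared error inside $\mathcal U$ has conditional mean
$$\frac r{n-r-1}\,(Z_0^2+T\sigma^2)\le K\eta^2.$$
Apply Markov's inequality with failure probability $\varepsilon/4$. Altogether, with probability at least $1-\varepsilon$, we have $\|\widetilde W-W\|_F\le\|B\|_F+K\eta$. By (7) and $\hat\lambda\le\lambda_+$, for small $\rho$ this implies
$$\|\widetilde W-W\|_F^2\le(1+\varepsilon/2)\|B^{\lambda_+}\|_F^2+K\sigma^2d/n.\tag{12}$$

Finally, let $j\le\varepsilon\rho n/64$ and $x=16j/(\rho n)\le\varepsilon/4$. Then
$$\|B^{\lambda_+}\|_F^2\le\sum_{i>j}s_i^2+j\lambda_+^2=\sum_{i>j}s_i^2+x\big(T\sigma^2+\|B^{\lambda_+}\|_F^2\big).$$
Rearrange and substitute into (12). Since $(1+\varepsilon/2)/(1-\varepsilon/4)\le1+\varepsilon$, the theorem follows. $\blacksquare$

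## Appendix D: Proof of Theorem 1

It remains to check regularity without using independence between tasks.

**Lemma 4.** *Let $\varepsilon\in(0,1)$, and let $q$ be the least odd integer with $q\ge4/\varepsilon$. There are $\kappa$ and $C$, depending only on $\varepsilon$, such that the following holds for $T\ge\max(C,d^{1+\varepsilon})$. A matrix drawn from any convex task relationship is $(\kappa,q)$-regular with probability at least $1-\varepsilon$.*

*Proof.* The case $\Sigma=0$ is immediate. Otherwise, put $A=WH$ and $Z_{it}=\varphi_i^\top A_t/\sqrt{\mu_i}$ for $\mu_i>0$. The matrix $Z$ is centered and log-concave, has covariance at most $I$, and satisfies $\mathbb EZZ^\top=(T-1)I$.

**The operator norm.** We follow the symmetrization argument of Huang and Tropp [28]. Let $Z'$ be an independent copy and $F=ZZ^\top-Z'Z'^\top$. Since $q$ is odd, $\mathbb EF^q=0$. Summing over partial derivatives in all entries of $Z$ and $Z'$ gives
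$$\sum(\partial F)^2\preceq4d\,(\|Z\|^2+\|Z'\|^2)I.$$
We also have $\|\partial(F^q)\|_F^2\le q^2\operatorname{tr}(F^{2q-2}(\partial F)^2)$. This follows in an eigenbasis of $F$ from
$$\Big(\frac{x^q-y^q}{x-y}\Big)^2\le\frac{q^2}2\big(x^{2q-2}+y^{2q-2}\big).$$

Put $M=(\mathbb E\|Z\|^{4q})^{1/(2q)}$. Apply Fact 1 to each entry of $F^q$, and then Hölder's inequality. This gives
$$(\mathbb E\operatorname{tr}F^{2q})^{1/q}\le8C_Pq^2d^{1+1/q}M\le8C_Pq^2TM.$$
By Jensen's inequality, $M\le T+q\sqrt{8C_PTM}$. Hence $\|Z\|\le K\sqrt T$ with probability at least $1-\varepsilon/3$, where $K\ge1$ depends only on $\varepsilon$.

**Condition (R1).** For $|S|\ge T/2$, let $H_S$ project onto the vectors supported on $S$ with zero sum. For a fixed unit vector $u$, the vector $H_SZ^\top u$ is isotropic and log-concave in dimension $|S|-1\ge T/3$. Fact 2 and the volume of a ball give, for small $\delta$ and a universal $C_1$,
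$$\Pr\big(\|H_SZ^\top u\|\le2\delta\sqrt T\big)\le(C_1\delta)^{T/3}.$$
Take a union bound over at most $2^T$ sets and a $(\delta/K)$-net of at most $(3K/\delta)^d$ unit vectors. For large $C$ we have $d\le T/6$, so the total is at most $(192C_1^2K\delta)^{T/6}$. Choose $\delta=1/(384C_1^2K)$. For large $C$, outside a further event of probability $\varepsilon/3$,
$$\|H_SZ^\top u\|\ge\delta\sqrt T\,\|u\|\qquad\text{for all }u\text{ and all }|S|\ge T/2.\tag{13}$$

Every vector in (R1) has the form $v=c\mathbf 1+Z^\top u$. By (13), $\|v_S\|\ge\delta\sqrt T\|u\|$. Also $|c|\sqrt{T/2}\le\|v_S\|+K\sqrt T\|u\|$. These two bounds give $\|v\|\le\kappa\|v_S\|$, with $\kappa$ depending only on $\varepsilon$.

**Condition (R2).** A centered log-concave variable of variance at most one exceeds $x$ in absolute value with probability at most $e^{1-x}$. So, for large $C$, $\max_{i,t}|Z_{it}|\le4\ln T$ with probability at least $1-\varepsilon/3$.

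By (13), $AA^\top\succeq\delta^2T\Sigma$, and hence $s_i^2\ge\delta^2T\mu_i$. Using $\min(1,\lambda^2/x)\le2\lambda^2/(\lambda^2+x)$, we obtain for every $\lambda$
$$\begin{aligned}\|B_t^\lambda\|^2&\le2\lambda^2A_t^\top(\lambda^2I+\delta^2T\Sigma)^{-1}A_t\\&\le\frac{32\ln^2T}{\delta^2T}\sum_i\min(\lambda^2,\delta^2T\mu_i)\le\frac{32\ln^2T}{\delta^2T}\|B^\lambda\|_F^2.\end{aligned}$$
For large $C$, $32\delta^{-2}\ln^2T\le T^{1/q}$. $\blacksquare$

*Proof of Theorem 1.* Since $d\le T^{1-\varepsilon/2}$, the conditions on $T$ in Theorems 2 and 3 hold for large $C$. Take $\kappa$ and $q$ from Lemma 4, and take $j$ from Theorem 2. Write $C_2$ and $C_3$ for the constants of those two theorems. In the coordinates (6),
$$\sum_{i>j}s_i^2\le\sum_{i>j}\sum_\ell\mu_iz_{i\ell}^2.$$
The right side has mean $(T-1)\operatorname{tail}(j)$. By Fact 1, its variance is at most $4C_PT\operatorname{tail}(j)^2$. For large $C$, it is therefore at most $(1+\varepsilon)T\operatorname{tail}(j)$ with probability at least $1-\varepsilon$.

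If $n\ge C_2C_3m/\varepsilon$, then $j\le n/C_3$ and $C_3\sigma^2j/n\le\varepsilon\mathcal R_\pi(m)$. Combining Lemma 4 with Theorems 2 and 3 gives, with probability at least $1-3\varepsilon$,
$$L(\widetilde W)\le\big((1+\varepsilon)^3+\varepsilon\big)\mathcal R_\pi(m)+C_3\frac{\sigma^2d}{nT}.$$
Applying this with $\varepsilon/8$ in place of $\varepsilon$ proves Theorem 1. $\blacksquare$
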